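\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dB}{\,\hat{d}B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the maximum principle for partial information games of forward-backward doubly stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\; This paper gives a short proof of the maximum principle of Hui and Xiao for nonzero-sum games of initial coupled forward-backward doubly stochastic differential equations under partial information. The control domains are convex, the controls are square integrable, the dynamics are differentiable and Lipschitz with the usual contraction condition, and the gradients of the payoffs grow at most linearly. The proof has three features. First, it uses an exact formula for the increment of the payoff, so the state is never differentiated and no variational equation appears. Second, stochastic calculus enters only through one product rule in expectation. Third, the derivatives of the coefficients need not be continuous. The zero-sum maximum principle follows at once. Finally, we show by an example that the verification theorem in Hui and Xiao's preprint fails under partial information, and we prove it with a modified concavity condition.

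\section{Introduction}

At an equilibrium of a differential game no player gains by deviating alone, and a maximum principle expresses this fact by a pointwise inequality. It is usually derived by computing the first order response of the state to a deviation. That response is absent from the final inequality, and a small example suggests that it need not be computed.

Fix $T>0$ and independent standard Brownian motions $W$ and $B$, of dimensions $d$ and $d'$, on a complete probability space. Let $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$ be generated by $W$ on $[0,t]$, the increments of $B$ on $[t,T]$ and the null sets. We write $dW$ for the forward and $\hat dB$ for the backward It\^o integral. At time $t$ the players know a $\sigma$-field $\mathcal E_t\subseteq\mathcal F_t$; no monotonicity in $t$ is required. Consider the scalar backward doubly stochastic differential equation (BDSDE) and payoffs
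\[
-dY=v_1\,dt+v_2\dB-Z\,dW,\quad Y(T)=\xi,\qquad
J_i=-\frac12\E\Big[Y(0)^2+\int_0^Tv_i^2\,dt\Big].
\]
Given controls $(u_1,u_2)$, let $dp=-\bar p\dB$ with $p(0)=Y(0)$. If Player 1 changes $u_1$ by $\Delta v_1$, then expanding the squares and integrating by parts gives
\[
\Delta J_1=-\E\int_0^T(p+u_1)\Delta v_1\,dt-\frac12\E\Big[|\Delta Y(0)|^2+\int_0^T|\Delta v_1|^2dt\Big].
\]
To read off the equilibrium condition $u_1(t)=-\E[p(t)|\mathcal E_t]$, one needs only the size of $\Delta Y(0)$. We show that the same is true for nonlinear forward-backward doubly stochastic differential equations (FBDSDEs).

BDSDEs are due to Pardoux and Peng \cite{PP}, and FBDSDEs to Peng and Shi \cite{PS}. Han, Peng and Wu \cite{HPW} proved a maximum principle for controlled BDSDEs. Zhang and Shi \cite{ZS} treated terminal coupled FBDSDEs, and Song and Wang \cite{SW} treated mean-field BDSDEs. Hui and Xiao \cite[Theorem 3.1]{HX} obtained the maximum principle for initial coupled games with partial information, which is the theorem proved here. The proofs of such doubly stochastic results that we know are variational. One solves a linearized system, proves that the difference quotients of the state converge to its solution, differentiates the payoff, eliminates the linearized state by duality, and localizes the resulting integral inequality. The convergence is the longest step. It is carried out in \cite[Lemma 4]{ZS} and \cite[Proposition 3.1]{SW}, and is taken for granted in \cite{HX}.

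Our proof has neither the linearized system nor the convergence step. It consists of a Lipschitz bound, an exact identity and a dominated convergence argument, applied to a perturbation that yields the pointwise inequality directly.

This strategy has been used for other problems. Increment formulas go back to Rozonoer \cite{R}, and they underlie sufficiency proofs of Mangasarian's type \cite{M}, including the computation in \cite[Theorem 3.2]{HX}. Ito, Kunisch and Peichl \cite{IKP} differentiate shape functionals using only Lipschitz dependence of the state. The closest work is that of Meng, Shi and Tang \cite{MST}, who derive necessary and sufficient conditions from an increment formula without variational equations. They study partially observed forward-backward systems with no backward It\^o integral, continuously differentiable coefficients and a fourth moment condition on the controls. Kerimkulov, \v Si\v ska and Szpruch \cite[Lemma 2.3]{KSS} bound the remainder of such a formula quadratically, for forward equations with bounded second derivatives and a diffusion affine in the state. These results do not contain the theorem of Hui and Xiao, where the controls and adjoint processes are only square integrable and there are no second derivatives. Our contribution is a short and complete argument under those hypotheses.

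The preprint \cite{HX} also states a verification theorem under Arrow's concavity condition. That statement is false under partial information, so we prove a corrected version. It includes the original statement when $\mathcal E_t=\mathcal F_t$. All references to statements in \cite{HX} are to the preprint of August 2011; we make no claim about the wording of the journal version.

Section 2 formulates the game and proves the product rule. Section 3 contains the maximum principle, the corrected verification theorem and the zero-sum case. Section 4 gives the counterexample, and Section 5 concludes.

\section{Formulation of the problem}

All processes are jointly measurable, and $\mathcal L^2$ is the space of $\mathcal F_t$-adapted processes that are square integrable for $dt\otimes P$. The symbol $\|\cdot\|$ denotes the $L^2(dt\otimes P)$ norm of a process or the $L^2(P)$ norm of a random variable. As in any statement made $dt\otimes P$-almost everywhere, a process of the form $\E[\,\cdot\,|\mathcal E_t]$ is understood to be given in a jointly measurable version. This convention is implicit in \cite{HX}.

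For $i=1,2$, let $U_i\subseteq\R^{k_i}$ be nonempty and convex, and let $\mathcal U_i$ be the set of $U_i$-valued, $\mathcal E_t$-adapted processes in $\mathcal L^2$. Given $\xi\in L^2(\mathcal F_T)$ and $(v_1,v_2)\in\mathcal U_1\times\mathcal U_2$, the state $x=(y,z,Y,Z)$ takes values in $\R^n\times\R^{n\times d'}\times\R^m\times\R^{m\times d}$ and solves
\begin{equation}\label{state}
\left\{\begin{aligned}
-dY&=g(t,Y,Z,v_1,v_2)\,dt+\bar g(t,Y,Z,v_1,v_2)\dB-Z\,dW, & Y(T)&=\xi,\\
dy&=f(t,x,v_1,v_2)\,dt+\bar f(t,x,v_1,v_2)\,dW-z\dB, & y(0)&=\phi(Y(0)).
\end{aligned}\right.
\end{equation}
Player $i$ receives
\[
J_i(v_1,v_2)=\E\Big[\int_0^Tl_i(t,x,v_1,v_2)\,dt+\varphi_i(Y(0))+\gamma_i(y(T))\Big].
\]

\noindent{\bf Assumption (H1).} For fixed $(x,v_1,v_2)$, the processes $f,\bar f,g,\bar g$ belong to $\mathcal L^2$, and $l_i$ is adapted and $dt\otimes P$-integrable. All coefficients are differentiable in the state and control variables. The derivatives of $f,\bar f,g,\bar g,\phi$ are uniformly bounded. Those of $l_i,\varphi_i,\gamma_i$ grow at most linearly, uniformly in $(t,\omega)$. There are $k>0$ and $0<c<1$ such that the increments between any two values of $(x,v_1,v_2)$ satisfy
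\begin{equation}\label{contraction}
|\Delta\bar f|^2\le c|\Delta z|^2+k|\Delta(y,Y,Z,v_1,v_2)|^2,\qquad
|\Delta\bar g|^2\le c|\Delta Z|^2+k|\Delta(Y,v_1,v_2)|^2.
\end{equation}

These are the standing assumptions of \cite{HX} without continuity of the derivatives. We have written out the condition on $\phi$, which \cite{HX} leaves implicit when solving the state and adjoint equations.

\medskip
{\it Problem (NZSG).} Find an equilibrium point, that is, $(u_1,u_2)\in\mathcal U_1\times\mathcal U_2$ such that $u_1$ maximizes $J_1(\cdot,u_2)$ over $\mathcal U_1$ and $u_2$ maximizes $J_2(u_1,\cdot)$ over $\mathcal U_2$.

{\it Problem (ZSG).} This is the case $(l_1,\varphi_1,\gamma_1)=-(l_2,\varphi_2,\gamma_2)$. An equilibrium point is then called a saddle point of $J=J_2=-J_1$.

\medskip
The state and adjoint processes are defined by means of the existence theorem of Pardoux and Peng \cite[Theorem 1.1]{PP}. It says that the equation
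\[
-dY=b(t,Y,Z)\,dt+\bar b(t,Y,Z)\dB-Z\,dW,\qquad Y(T)=\xi\in L^2(\mathcal F_T),
\]
has a unique solution in $\mathcal L^2$, provided that $b,\bar b\in\mathcal L^2$ for fixed $(Y,Z)$, $b$ is uniformly Lipschitz, and $|\Delta\bar b|^2\le k'|\Delta Y|^2+c'|\Delta Z|^2$ with $c'<1$. Moreover, $Y$ is continuous and $Y(t)\in L^2(\mathcal F_t)$ for every $t$. Reversing time exchanges the roles of $W$ and $B$, and gives the same result for equations of the second type in \eqref{state}. Thus \eqref{state} is solved first for $(Y,Z)$ and then for $(y,z)$.

Our one tool is the expectation form of the It\^o formula in \cite[Lemma 1.3]{PP}. We include its proof, which needs only the It\^o isometry.

\begin{lemma}[Product rule]\label{product}
Suppose that $\alpha(t)\in L^2(\mathcal F_t)$ for every $t$ and $d\alpha=a\,dt+b\,dW+e\dB$ with $a,b,e\in\mathcal L^2$. Let $\alpha',a',b',e'$ satisfy the same conditions. Then, for $s\le t$,
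\[
\E\ip{\alpha}{\alpha'}\Big|_s^t=\E\int_s^t\big(\ip{a}{\alpha'}+\ip{\alpha}{a'}+\ip{b}{b'}-\ip{e}{e'}\big)\,dr.
\]
\end{lemma}
{\it Proof:} By polarization, assume $\alpha'=\alpha$. For $\sigma<\tau$ put $L=\alpha(\tau)-\int_\sigma^\tau e\dB$ and $N=\alpha(\sigma)+\int_\sigma^\tau b\,dW$. The forward integral is an It\^o integral for the filtration $\mathcal F^W_r\vee\mathcal F^B_{0,T}$, so it is orthogonal to $\alpha(\sigma)$. Symmetrically, the backward integral is orthogonal to $\alpha(\tau)$. Since $L-N=\int_\sigma^\tau a\,dr$,
\[
\E|\alpha|^2\Big|_\sigma^\tau+\E\int_\sigma^\tau(|e|^2-|b|^2)\,dr=\E|L|^2-\E|N|^2=\E\int_\sigma^\tau\ip{L+N}{a(r)}\,dr.
\]
As $\tau-\sigma\to0$, we have $L+N-2\alpha(r)\to0$ in $L^2(P)$, uniformly in $\sigma\le r\le\tau$. Sum over a partition of $[s,t]$ and let its mesh tend to zero.\hfill$\Box$

\section{Differential games of FBDSDEs}
\subsection{Nonzero-sum case}

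Fix $(u_1,u_2)\in\mathcal U_1\times\mathcal U_2$, with state $x(\cdot)$. The Hamiltonian of Player $i$ and its counterpart at time zero are the random functions
\begin{align*}
H_i(t,x,v_1,v_2)&=\ip{q_i(t)}{f}+\ip{\bar q_i(t)}{\bar f}-\ip{p_i(t)}{g}-\ip{\bar p_i(t)}{\bar g}+l_i,\\
\psi_i(Y)&=\varphi_i(Y)+\ip{q_i(0)}{\phi(Y)}.
\end{align*}
Subscripts denote gradients. These are always evaluated along the fixed trajectory, that is, at $(t,x(t),u_1(t),u_2(t))$, $Y(0)$ or $y(T)$. In this notation the adjoint system of \cite{HX} is
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dq_i&=-H_{iy}\,dt+\bar q_i\,dW-H_{iz}\dB, & q_i(T)&=\gamma_{iy},\\
dp_i&=-H_{iY}\,dt-H_{iZ}\,dW-\bar p_i\dB, & p_i(0)&=-\psi_{iY}.
\end{aligned}\right.
\end{equation}
The first equation does not involve $(p_i,\bar p_i)$. By \eqref{contraction}, the coefficients of $\bar q_i$ in $H_{iz}$ and of $\bar p_i$ in $H_{iZ}$ have operator norm at most $\sqrt c$. Hence the existence theorem applies to the two equations in turn, with $c'=(1+c)/2$, and \eqref{adjoint} has a unique solution in $\mathcal L^2$.

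\begin{theorem}[Maximum principle for nonzero-sum games]\label{main}
Assume (H1). If $(u_1,u_2)$ is an equilibrium point of Problem (NZSG), then for $i=1,2$ and every $v_i\in\mathcal U_i$,
\[
\big\langle\E[H_{iv_i}(t)|\mathcal E_t],\,v_i(t)-u_i(t)\big\rangle\le0\qquad dt\otimes P\text{-a.e.}
\]
\end{theorem}
{\it Proof:} Fix $i$, freeze the other player's control and drop the index $i$. For $v\in\mathcal U$, let $\Delta$ denote the value of a quantity under $v$ minus its value under $u$, with the adjoint processes held fixed. Thus $\Delta v=v-u$ and
\begin{equation}\label{difference}
\left\{\begin{aligned}
d\Delta y&=\Delta f\,dt+\Delta\bar f\,dW-\Delta z\dB, & \Delta y(0)&=\Delta\phi,\\
d\Delta Y&=-\Delta g\,dt+\Delta Z\,dW-\Delta\bar g\dB, & \Delta Y(T)&=0.
\end{aligned}\right.
\end{equation}
Constants $C$ do not depend on $v$.

\medskip
{\it Step 1: a Lipschitz bound.} Lemma \ref{product} gives
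\begin{align*}
\E|\Delta Y(t)|^2+\E\int_t^T|\Delta Z|^2ds&=\E\int_t^T\big(2\ip{\Delta Y}{\Delta g}+|\Delta\bar g|^2\big)ds,\\
\E|\Delta y(t)|^2+\E\int_0^t|\Delta z|^2ds&=\E\int_0^t\big(2\ip{\Delta y}{\Delta f}+|\Delta\bar f|^2\big)ds+\E|\Delta\phi|^2.
\end{align*}
By (H1) and Young's inequality, the integrands on the right are at most
\[
\tfrac{1+c}2|\Delta Z|^2+C|\Delta(Y,v)|^2\qquad\text{and}\qquad\tfrac{1+c}2|\Delta z|^2+C|\Delta(y,Y,Z,v)|^2,
\]
and $|\Delta\phi|\le C|\Delta Y(0)|$. The terms with factor $\frac{1+c}2<1$ are absorbed on the left. Gronwall's inequality, applied to the first line and then to the second, yields
\begin{equation}\label{lipschitz}
\|\Delta x\|+\|\Delta Y(0)\|+\|\Delta y(T)\|\le C\|\Delta v\|.
\end{equation}

{\it Step 2: an exact identity.} Apply Lemma \ref{product} to $(q,p)$ and $(\Delta y,\Delta Y)$. Pairing \eqref{adjoint} with \eqref{difference} term by term, we get
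\[
\E\big[\ip{\gamma_y}{\Delta y(T)}-\ip{q(0)}{\Delta\phi}+\ip{\psi_Y}{\Delta Y(0)}\big]
=\E\int_0^T\big(\Delta H-\Delta l-\ip{H_x}{\Delta x}\big)dt.
\]
For $F=H,\psi,\gamma$, let $\theta$ be the corresponding argument $(x(t),u(t))$, $Y(0)$, $y(T)$, and let
\[
R_F(h)=F(\theta+h)-F(\theta)-\ip{\nabla F(\theta)}{h}
\]
be the Taylor remainder at $\theta$. Solve the preceding identity for $\E\int_0^T\Delta l\,dt$ and add $\E[\Delta\varphi+\Delta\gamma]$. The result is
\begin{equation}\label{increment}
\Delta J=\E\int_0^T\ip{H_v}{\Delta v}\,dt
+\E\Big[\int_0^TR_H(\Delta x,\Delta v)\,dt+R_\psi(\Delta Y(0))+R_\gamma(\Delta y(T))\Big].
\end{equation}

{\it Step 3: the remainders are negligible.} By (H1) and the mean value theorem, each of the three remainders satisfies, pointwise,
\begin{equation}\label{remainder}
R_F(h)=o(|h|)\ \text{ as }h\to0,\qquad |R_F(h)|\le(\Lambda+C|h|)\,|h|,
\end{equation}
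with $\Lambda$ square integrable. For $H$ take $\Lambda=C(1+|(x,u_1,u_2,p,\bar p,q,\bar q)|)$, and for $\psi$ and $\gamma$ take $\Lambda=C(1+|(Y(0),q(0),y(T))|)$.

Let $u+w\in\mathcal U$. By convexity the controls $u+w/j$, $j=1,2,\dots$, are admissible. Let $h_j$ be the increment that $u+w/j$ produces in the argument of $F$. By \eqref{lipschitz}, $\|h_j\|\le C\|w\|/j$, so $D=(\sum_j|h_j|^2)^{1/2}$ is square integrable. In particular $|h_j|\le D$ and $h_j\to0$ almost everywhere. By \eqref{remainder}, the ratios $\rho_j=|R_F(h_j)|/|h_j|$, with $0/0=0$, tend to zero almost everywhere and are bounded by $\Lambda+CD$. The Cauchy--Schwarz inequality and dominated convergence give
\[
j\,\|R_F(h_j)\|_{L^1}\le j\,\|h_j\|\,\|\rho_j\|\le C\|w\|\,\|\rho_j\|\longrightarrow0.
\]
Put $G(t)=\E[H_v(t)|\mathcal E_t]$. Since $w$ is $\mathcal E_t$-adapted, \eqref{increment} now shows that
\begin{equation}\label{derivative}
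\lim_{j\to\infty}j\big[J(u+w/j)-J(u)\big]=\E\int_0^T\ip{H_v}{w}\,dt=\E\int_0^T\ip{G}{w}\,dt.
\end{equation}

Finally, given $v\in\mathcal U$, choose $w=(v-u)\mathbf 1_{\{\ip{G}{v-u}>0\}}$. The control $u+w$ is $\mathcal E_t$-adapted and equals $u$ or $v$ at each point, so it is admissible. Because $u$ maximizes $J$, \eqref{derivative} gives $\E\int_0^T\ip{G}{v-u}^+dt\le0$, which is the assertion.\hfill$\Box$

\begin{corollary}[Maximum principle with full information]
Assume (H1) and $\mathcal E_t=\mathcal F_t$. At an equilibrium point, $\ip{H_{iv_i}(t)}{v_i(t)-u_i(t)}\le0$ holds $dt\otimes P$-a.e., for $i=1,2$ and every $v_i\in\mathcal U_i$.
\end{corollary}

\begin{remark}\rm
Once \eqref{adjoint} is solved, the proof differentiates only the scalar functions $H_i,\psi_i,\gamma_i$, and only along the equilibrium. It therefore also applies when $f,\bar f,g,\bar g,\phi$ are merely Lipschitz and the rest of (H1) holds, provided that there are adjoint processes in $\mathcal L^2$ for which $H_i$ and $\psi_i$ are differentiable along the equilibrium and \eqref{adjoint} holds. In that situation the coefficients of the variational equations need not exist.
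\end{remark}

We turn to sufficiency. Write $H_i(t,x,a)$ for the Hamiltonian when Player $i$ uses $a\in U_i$ and the other control is frozen, and put $\hat H_i(t,x)=\sup_{a\in U_i}H_i(t,x,a)$. Consider the following conditions.

\medskip
\noindent(H2) The map $\phi$ is linear, and $\varphi_i,\gamma_i$ are concave for $i=1,2$.

\smallskip
\noindent(M$_i$) For a.e.\ $t$ and every $a\in U_i$, \ $\E[H_i(t,x(t),a)|\mathcal E_t]\le\E[H_i(t,x(t),u_i(t))|\mathcal E_t]$ a.s.

\smallskip
\noindent(A$_i$) The function $\hat H_i(t,\cdot)$ is finite and concave (Arrow's condition).

\medskip
Theorem 3.2 of \cite{HX} asserts that these conditions, with (H1), make $(u_1,u_2)$ an equilibrium point. Section 4 shows that they do not. The supremum in (A$_i$) uses information that the player does not have, whereas the maximization in (M$_i$) does not. The classical argument for Arrow's condition (see \cite{SS}) works once the two maximizations agree.

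\begin{theorem}[Verification theorem for nonzero-sum games]\label{verification}
Assume (H1) and (H2). Suppose that for each $i$ one of the following holds.
\begin{itemize}
\item[(a)] Condition (M$_i$) holds, and $\chi\mapsto\sup_{v\in\mathcal U_i}\E\int_0^TH_i(t,\chi(t),v(t))\,dt$ is a concave map from $\mathcal L^2$ to $(-\infty,\infty]$.
\item[(b)] Condition (A$_i$) holds, and $H_i(t,x(t),u_i(t))=\hat H_i(t,x(t))$ $dt\otimes P$-a.e.
\end{itemize}
Then $(u_1,u_2)$ is an equilibrium point of Problem (NZSG).
\end{theorem}
{\it Proof:} We keep the notation of the previous proof, in which \eqref{increment} and \eqref{remainder} were obtained without using optimality. Put $\mathcal H(\chi,v)=\E\int_0^TH(t,\chi,v)\,dt$, which is finite by (H1). Define $\Psi(\chi)=\sup_{v\in\mathcal U}\mathcal H(\chi,v)$ in case (a), and $\Psi(\chi)=\E\int_0^T\hat H(t,\chi)\,dt$ in case (b). Here $\hat H$ is measurable, being a supremum over a countable dense subset of $U$. In both cases $\Psi$ is concave and $\Psi\ge\mathcal H(\cdot,v)$ for every $v\in\mathcal U$.

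Moreover, $\Psi(x)=\mathcal H(x,u)$. In case (b) this is assumed. In case (a), condition (M$_i$) gives $\E H(t,x(t),\eta)\le\E H(t,x(t),u(t))$ for a.e.\ $t$ and all simple $\mathcal E_t$-measurable $\eta$ with values in $U$. The left side is continuous in $\eta\in L^2(P)$ by (H1), so we may take $\eta=v(t)$ and integrate in $t$.

For $v\in\mathcal U$ and $j\ge1$, concavity gives $\Psi(x+\Delta x)+j\Psi(x-\Delta x/j)\le(j+1)\Psi(x)$. Therefore
\[
\E\int_0^T\Delta H\,dt=\mathcal H(x+\Delta x,v)-\mathcal H(x,u)\le j\big[\mathcal H(x,u)-\mathcal H(x-\Delta x/j,u)\big].
\]
By \eqref{remainder} and dominated convergence, the right side tends to $\E\int_0^T\ip{H_x}{\Delta x}\,dt$. The two time integrals in \eqref{increment} add up to $\E\int_0^T(\Delta H-\ip{H_x}{\Delta x})\,dt$, which is thus nonpositive. By (H2), $\psi$ and $\gamma$ are concave, so $R_\psi\le0$ and $R_\gamma\le0$. Hence $\Delta J\le0$.\hfill$\Box$

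\begin{corollary}[Joint concavity, or full information]
Assume (H1), (H2), (M$_1$) and (M$_2$). Then $(u_1,u_2)$ is an equilibrium point if each $H_i(t,x,a)$ is concave in $(x,a)$. The same conclusion holds if $\mathcal E_t=\mathcal F_t$ and (A$_1$), (A$_2$) hold.
\end{corollary}
{\it Proof:} Maximizing a jointly concave function over one variable in a convex set preserves concavity, so (a) holds in the first case. In the second, the conditional expectations in (M$_i$) disappear. Letting $a$ run through a countable dense subset of $U_i$ gives (b).\hfill$\Box$

\subsection{Zero-sum case}

In Problem (ZSG), uniqueness for the linear system \eqref{adjoint} shows that the adjoint processes of the two players are opposite. Hence $H:=H_2=-H_1$ as functions of $(t,x,v_1,v_2)$, and Theorem \ref{main} becomes \cite[Theorem 3.3]{HX}.

\begin{theorem}[Maximum principle for zero-sum games]
Assume (H1). If $(u_1,u_2)$ is a saddle point of Problem (ZSG), then for every $(v_1,v_2)\in\mathcal U_1\times\mathcal U_2$, $dt\otimes P$-a.e.,
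\[
\big\langle\E[H_{v_1}(t)|\mathcal E_t],\,v_1(t)-u_1(t)\big\rangle\ge0\ge\big\langle\E[H_{v_2}(t)|\mathcal E_t],\,v_2(t)-u_2(t)\big\rangle.
\]
\end{theorem}

\begin{remark}\rm
Under (H1), formula \eqref{derivative} holds at every admissible pair, so it also handles critical points (compare \cite[Theorem 3.4]{HX}). Suppose that $U_i=\R^{k_i}$ and that the derivative of $J$ in $v_i$ vanishes in every bounded admissible direction. With $G(t)=\E[H_{v_i}(t)|\mathcal E_t]$, the choice $w=G/(1+|G|)$ gives $G=0$ $dt\otimes P$-a.e.
\end{remark}

\section{A counterexample on a nonzero-sum game}

We give a game with smooth coefficients in which (H1), (H2), (M$_i$) and (A$_i$) hold for $i=1,2$ at a pair that is not an equilibrium point.

\medskip
{\bf Example:} All dimensions are one, $U_1=U_2=\R$, and $\mathcal E_t$ is trivial, so the controls are deterministic. For a constant $\kappa>0$ take
\[
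g=\bar g=\bar f=0,\qquad f=\kappa v_1,\qquad\xi=W(T),\qquad\phi(Y)=Y,
\]
\[
l_1=-(v_1-\sin Y\cos y)^2,\qquad l_2=-v_2^2,\qquad\varphi_i=\gamma_i=0.
\]
Then (H1) and (H2) hold. The state is $Y=W$, $Z=1$, $y(t)=\kappa\int_0^tv_1\,ds$, $z=0$. We examine $(u_1,u_2)=(0,0)$, for which $y=0$.

\medskip
$(i)$ {\it The Hamiltonians.} Along this trajectory $H_{iy}=l_{iy}=0$ and $H_{iz}=0$, so $q_i=\bar q_i=0$. Since $g=\bar g=0$, it follows that $H_i=l_i$.

\medskip
$(ii)$ {\it The hypotheses hold.} We have $\hat H_1=\hat H_2=0$, which gives (A$_1$) and (A$_2$). Condition (M$_2$) is clear. Put $s(t)=\E\sin^2W(t)=(1-e^{-2t})/2$. Since $\E\sin W(t)=0$, we have $\E H_1(t,x(t),a)=-a^2-s(t)$. This is largest at $a=0$, which gives (M$_1$).

\medskip
$(iii)$ {\it Player 1 gains by deviating.} The constant control $v_1=1/\kappa$ produces $y(t)=t$, and
\[
J_1(1/\kappa,0)-J_1(0,0)=\int_0^Ts(t)\sin^2t\,dt-\frac{T}{\kappa^2}.
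\]
This is positive for large $\kappa$. Thus $(0,0)$ is not an equilibrium point, contrary to \cite[Theorem 3.2]{HX}.

\section{Conclusion}

Under (H1), the maximum principle of Hui and Xiao follows from two uses of one product rule. Pairing the increment of the state with itself gives the Lipschitz bound \eqref{lipschitz}. Pairing it with the adjoint process gives the identity \eqref{increment}, whose remainders are negligible by dominated convergence. Under (H2) and the concavity and maximum conditions of Theorem \ref{verification}, the same identity proves sufficiency. The example shows that, under partial information, the conditional maximum condition together with Arrow's condition in its pointwise form is not sufficient.

\end{document}
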